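# A Cramér–Rao Inequality for Valid Inferential Models: Sharp Information Bounds on Choquet Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Choquet risk measures the finite-sample efficiency of a valid possibility contour. This paper asks how small that risk can be for a given amount of Fisher information. For a $d$-dimensional parameter, consider the concentration penalty that charges the $m$-th power of the volume radius of each $\alpha$-cut. For every $m\ge\max(d,2)$ we prove a finite-sample information inequality with the best possible constant, which is determined by the ground state of $-\Delta+|y|^m$. This covers expected contour volume in every dimension $d\ge2$. Over all $d$ and $m>0$, the risk of the Gaussian contour is a universal lower bound in exactly two cases: squared length for one parameter, and area for two. In those cases the bound fails at each single confidence level, and the uniform average over levels used by the Choquet integral is the only average for which it holds. For one parameter we also bound distance-to-truth Choquet risk, to within one percent of the Gaussian value under squared error.

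## 1 Introduction

The classical theory of estimation has both a criterion for comparing procedures and a standard against which to measure them. The criterion is mean squared error, and the standard is the Cramér–Rao inequality. The inequality is useful because it holds in finite samples and requires only the Fisher information of the model.

Valid inferential models (Martin and Liu, 2013) now have such a criterion. Raner (2026a) evaluates a valid possibility contour by its Choquet risk, which integrates the expected penalty of the contour's confidence sets over all levels. The available standard, however, is asymptotic. Martin and Williams (2025) show that the likelihood-based contour merges with a Gaussian contour whose covariance is the inverse information. This leads to the question studied here: **how small can the Choquet risk of a valid contour be in finite samples, given the Fisher information, and is the answer the Gaussian one?**

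There are two obstacles. First, validity constrains coverage only on average over samples. A contour may give up coverage where it is expensive and recover it where it is cheap, so its cuts need not be credible sets of the nominal level. Second, the problem cannot be solved one level at a time. At any fixed level, some model that is less informative than the Gaussian one admits a smaller confidence ball.

The main result, Theorem 3.2, gives the sharp bound for every convex power of volume when $d\ge2$, and for every power of length from the square upward when $d=1$. Its simplest case is the following. In a regular model on $\mathbb R$ with Fisher information at most $I$, every valid contour satisfies

$$
\sup_\theta \mathbb E_\theta\int_0^1|A_\alpha(X)|^2\,d\alpha\ \ge\ \frac4I ,
$$

and the $z$-test contour attains equality. No unbiasedness, equivariance or shape condition is imposed. The proof assigns a price to non-coverage at each level. A weighted logarithmic Sobolev inequality then shows that trading coverage between samples cannot beat the bound.

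The extremal model is generally not Gaussian. For contour volume in high dimension, its risk is exponentially smaller than the Gaussian value. The restriction on $m$ is also substantive: the ground-state bound is false when $m<d$ and when $m=d=1$.

Section 2 fixes notation and reviews earlier bounds. Section 3 proves the inequality. Section 4 determines when the Gaussian benchmark is a lower bound and treats distance-to-truth penalties. Section 5 gives coordinate-free versions, and Section 6 concludes. The appendix contains the ground-state and transport arguments.

## 2 Background: validity, Choquet risk, and information

### 2.1 Valid contours and their risks

Let $\Theta\subseteq\mathbb R^d$ be open and connected, with a smooth Riemannian metric. Volumes $|A|$, gradients, distances and integrals over $\Theta$ refer to this metric. Write $\omega_d$ for the volume of the Euclidean unit ball, and $\operatorname{rad}(A)=(|A|/\omega_d)^{1/d}$.

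A procedure $\Pi$ is given by a jointly measurable contour $\pi_x(\vartheta)\in[0,1]$ with $\sup_\vartheta\pi_x(\vartheta)=1$. Its cuts are $A_\alpha(x)=\{\vartheta:\pi_x(\vartheta)\ge\alpha\}$. It is *valid* if

$$
P_\theta\{\theta\notin A_\alpha(X)\}\le\alpha\qquad\text{for all }\theta\in\Theta,\ \alpha\in(0,1).
$$

For power penalties, the concentration and distance-to-truth Choquet risks of Raner (2026a) are

$$
R_m(\theta,\Pi)=\mathbb E_\theta\int_0^1\operatorname{rad}(A_\alpha(X))^m\,d\alpha,
\qquad
D_m(\theta,\Pi)=\mathbb E_\theta\int_0^1\sup_{\vartheta\in A_\alpha(X)}\operatorname{dist}(\vartheta,\theta)^m\,d\alpha .
$$

In particular, $\omega_dR_d$ is the expectation of the contour volume $V_X=\int\pi_X(\vartheta)\,d\vartheta$.

We assume throughout that the metric satisfies the Euclidean isoperimetric inequality

$$
\operatorname{Per}(A)\ge d\,\omega_d^{1/d}|A|^{1-1/d}\tag{1}
$$

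for all relatively compact smooth domains $A$. This holds for the Euclidean metric and for every metric when $d=1$. It also holds on complete, simply connected surfaces of nonpositive curvature (Weil, 1926).

For a density $f$, put $J(f)=4\int|\nabla\sqrt f|^2$. We use (1) through the Pólya–Szegő principle (see Hebey, 1999, Ch. 8). Suppose that $\sqrt f$ is Lipschitz with compact support in $\Theta$. Let $f^\#$ be the radially nonincreasing density on Euclidean $\mathbb R^d$ whose superlevel sets have the same volumes as those of $f$. Then $\sqrt{f^\#}\in H^1(\mathbb R^d)$ and $J(f^\#)\le J(f)$.

### 2.2 Regular models

Call a model *regular* if it has jointly measurable densities $p_\theta(x)$ with respect to a $\sigma$-finite measure $dx$, each map $\theta\mapsto\sqrt{p_\theta(x)}$ is $C^1$, and

$$
i(\theta)=4\int\bigl|\nabla\sqrt{p_\theta(x)}\bigr|^2dx
$$

is locally bounded. Thus $i$ is the trace of the Fisher information relative to the metric. The observation $X$ may include auxiliary randomization.

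A *weight* is a density $w=\chi^2$ with $\chi\in C_c^\infty(\Theta)$. It is used only to average risks. Put

$$
\mathcal I_w=\int i\,w\,d\theta+J(w),\qquad \tau(\Theta)=\tfrac14\inf_wJ(w).
$$

The number $\tau(\Theta)$ is the bottom of the Dirichlet spectrum, and it is zero for Euclidean $\mathbb R^d$. An unsubscripted $\mathbb E$ refers to the joint density $w(\theta)p_\theta(x)$, and $f_x$ denotes the conditional density of $\theta$ given $X=x$.

**Lemma 2.1.** *Almost surely, $f_X\in C_c^1(\Theta)$ and $\sqrt{f_X}$ is Lipschitz. Moreover, $\mathbb E J(f_X)=\mathcal I_w$.*

*Proof.* Let $q_x(\theta)=\chi(\theta)\sqrt{p_\theta(x)}$, so that $q_x\in C^1_c(\Theta)$. The marginal density of $X$ is $\|q_x\|_2^2$, and $f_x=q_x^2/\|q_x\|_2^2$. Hence

$$
\mathbb EJ(f_X)=4\iint|\nabla q_x|^2=\mathcal I_w+2\iint\nabla w\cdot\nabla p_\theta(x).
$$

The last integral converges absolutely by Cauchy–Schwarz. It equals $-\iint p_\theta(x)\Delta w=-\int\Delta w=0$. ∎

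### 2.3 Efficiency bounds to date

Expected confidence-set size has been studied through the Neyman–Pearson lemma since Pratt (1961). Raner (2026b) uses this method to minimize averaged contour volume in a specified model. Such results use the full sampling distribution.

The identity in Lemma 2.1 is the standard basis for bounds that use only the information. These include the van Trees inequality (Gill and Levit, 1995) and its entropic strengthening by Efroimovich (1979). Aras et al. (2019) derive the latter from the logarithmic Sobolev inequality, and Chen and Özgür (2024) apply it to point estimation under power losses.

The closest route to our problem combines Efroimovich's inequality with a continuous version of Massey's (1994) guessing bound. Validity gives $\mathbb E\log\pi_X(\theta)\ge-1$. For the Euclidean metric, Jensen's inequality followed by Efroimovich's therefore gives

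$$
\mathbb EV_X\ \ge\ \mathbb E\frac{\pi_X(\theta)}{f_X(\theta)}\ \ge\ e^{-1-\mathbb E\log f_X(\theta)}\ \ge\ e^{-1}(2\pi e)^{d/2}\,(d/\mathcal I_w)^{d/2}.\tag{2}
$$

This is already sharp when $d=2$. Section 3.3 shows that it loses a superpolynomial factor as $d$ grows.

## 3 Theory

### 3.1 The ground-state model

Fix $m>0$. The operator $-\Delta+|y|^m$ on $\mathbb R^d$ has a simple lowest eigenvalue $\mathcal E_{d,m}$. Its normalized eigenfunction $\psi$ is positive, radial, $C^2$, smooth away from the origin, and exponentially decaying (Reed and Simon, 1978, Ch. XIII). The radial equation

$$
(\rho^{d-1}\psi')'=\rho^{d-1}(\rho^m-\mathcal E_{d,m})\psi
$$

shows that $\psi'$ also decays exponentially and is negative on $(0,\infty)$. Stationarity of the energy under dilation gives

$$
T:=\int|\nabla\psi|^2=\frac{m\,\mathcal E_{d,m}}{m+2},\qquad U:=\int|y|^m\psi^2=\frac{2\,\mathcal E_{d,m}}{m+2}.
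$$

Define

$$
C_{d,m}=U(4T)^{m/2}.
$$

For $m=2$ the ground state is Gaussian and $C_{d,2}=d^2$. For $d=m=1$, the eigenvalue $1.01879\ldots$ is the modulus of the first zero of the derivative of the Airy function, and $C_{1,1}=0.79160\ldots$.

Dilating a density $f$ until $J(f)=4T$ and applying Rayleigh's principle yields

$$
J(f)^{m/2}\int|y-z|^mf(y)\,dy\ \ge\ C_{d,m},\qquad z\in\mathbb R^d. \tag{3}
$$

Equality holds exactly for dilates of $\psi^2$ centred at $z$. This way of minimizing Fisher information is classical; see Bickel (1981) and Ernst (2017).

Let $W$ have density $\psi^2$, and write

$$
\nu(\rho)=d\omega_d\rho^{d-1}\psi(\rho)^2,\qquad S(\rho)=\int_\rho^\infty\nu
$$

for the density and survival function of $|W|$. The *ground-state model* is $X=\theta+W$ on Euclidean $\mathbb R^d$, and it has $i\equiv4T$. Its validified likelihood-ratio contour is $\pi_x(\vartheta)=S(|x-\vartheta|)$, with constant risk $R_m=U$.

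### 3.2 The information inequality

We price non-coverage at its marginal cost in the ground-state model. Put

$$
\ell(\rho)=\frac{m\rho^{m-1}}{\nu(\rho)},\qquad k(\rho)=\ell(\rho)S(\rho),\qquad \lambda(\alpha)=\ell(S^{-1}(\alpha)).
$$

Then

$$
\int_0^1\alpha\lambda(\alpha)\,d\alpha=\int_0^\infty m\rho^{m-1}S(\rho)\,d\rho=U.\tag{4}
$$

The following inequality concerns a single density and imposes no coverage condition. We write $f(B)=\int_Bf$.

**Proposition 3.1.** *Let $m\ge\max(d,2)$, and let $f$ be a density on $\Theta$ whose square root is Lipschitz and compactly supported. For every jointly measurable family of sets $(A_\alpha)$,*

$$
\tfrac14J(f)+\int_0^1\bigl[\operatorname{rad}(A_\alpha)^m+\lambda(\alpha)f(A_\alpha^c)\bigr]d\alpha\ \ge\ T+2U .
$$

*Proof.* Let $r(\rho)$ be the radius of the centred ball outside which $f^\#$ has mass $S(\rho)$, extended to $\rho=0,\infty$ by continuity. Put $h=r^{m-1}r'/\rho^{m-1}$, so that $(r^m)'=h\ell\nu$. Proposition A.2 and the Pólya–Szegő principle give

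$$
\tfrac14J(f)+\int_0^\infty k\log h\;\nu\,d\rho\ \ge\ T.\tag{5}
$$

Given a set $A$, choose $\rho_0\in[0,\infty]$ with $f(A^c)=S(\rho_0)$. The centred ball of volume $|A|$ has $f^\#$-mass at least $f(A)$, so $\operatorname{rad}(A)\ge r(\rho_0)$. Hence, for every $c>0$,

$$
\operatorname{rad}(A)^m+cf(A^c)\ \ge\ \int_0^{\rho_0}h\ell\nu+\int_{\rho_0}^\infty c\,\nu\ \ge\ \int_0^\infty\min(h\ell,c)\,\nu .
$$

The $\alpha$-integral in the statement is therefore at least $\int\Lambda(h\ell)\nu$, where

$$
\Lambda(y)=\int_0^1\min\{y,\lambda(\alpha)\}\,d\alpha .
$$

By Lemma A.1(b), $\ell$ increases strictly to infinity and $k$ is nondecreasing. The continuous function $y\Lambda'(y)$ equals $y$ for $y\le\ell(0+)$, and equals $k(\rho)$ at $y=\ell(\rho)$. It is thus nondecreasing, which means that $s\mapsto\Lambda(e^s)$ is convex. The tangent at $s=\log\ell(\rho)$ gives

$$
\Lambda(h\ell)\ge\Lambda(\ell)+k\log h .
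$$

Finally, since $\lambda$ is decreasing, (4) gives

$$
\int\Lambda(\ell)\nu=\int_0^1\!\!\int_0^1\lambda(\max\{\alpha,\beta\})\,d\alpha\,d\beta=2U.
$$

Combining these facts with (5) completes the proof. ∎

**Theorem 3.2 (Information inequality for Choquet risk).** *Let $m\ge\max(d,2)$. For every regular model, valid procedure $\Pi$ and weight $w$,*

$$
\int R_m(\theta,\Pi)\,w(\theta)\,d\theta\ \ge\ C_{d,m}\,\mathcal I_w^{-m/2}.
$$

*Consequently,*

$$
\sup_\theta R_m(\theta,\Pi)\ \ge\ \frac{C_{d,m}}{\{\sup_\theta i(\theta)+4\tau(\Theta)\}^{m/2}} .\tag{6}
$$

*The validified likelihood-ratio contour of the ground-state model attains equality in (6).*

*Proof.* Write $\bar R$ for the averaged risk. Multiplying all distances by $t>0$ preserves (1), multiplies radii by $t$, and divides $J$ by $t^2$. Apply Proposition 3.1 in the rescaled metric to the conditional law of $\theta$ and the cuts $A_\alpha(X)$, and take expectations.

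Validity gives $\mathbb Ef_X(A_\alpha(X)^c)\le\alpha$. By Lemma 2.1 and (4),

$$
\frac{\mathcal I_w}{4t^2}+t^m\bar R+U\ \ge\ T+2U .
$$

The choice $t^2=\mathcal I_w/(4T)$ gives $\bar R\ge Ut^{-m}$, which is the first assertion. Taking the infimum of $J(w)$ gives (6). In the ground-state model, both sides of (6) equal $U$. ∎

**Remark 3.3.** The proof uses neither nestedness nor normalization. The theorem therefore applies to every measurable family of confidence sets indexed by level.

### 3.3 Contour volume in high dimension

For $m=d\ge2$, the theorem reads $\mathbb EV_X\ge c_d\,(d/\mathcal I_w)^{d/2}$, with the sharp constant

$$
c_d=\omega_d\,\frac{2\mathcal E_{d,d}}{d+2}\Bigl(\frac{4\mathcal E_{d,d}}{d+2}\Bigr)^{d/2}.
$$

**Proposition 3.4.** *Let $a_1=-2.3381\ldots$ be the first zero of the Airy function. As $d\to\infty$,*

$$
c_d=(2\pi e)^{d/2}\exp\{|a_1|(2d)^{1/3}+O(\log d)\}.
$$

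*Proof.* Let $j^2$ be the lowest Dirichlet eigenvalue of the unit ball. Then $j$ is the first positive zero of the Bessel function of order $d/2-1$, and (Olver et al., 2010, §10.21)

$$
2j=d+|a_1|(2d)^{1/3}+O(1).
$$

Using the corresponding eigenfunction as a test function gives $\mathcal E_{d,d}\le j^2+1$.

For the lower bound, put $L=d^{3/d}$. Let $\zeta(|y|)$ rise linearly from $0$ to $\pi/2$ on $[L,L+1/d]$ and be constant on either side. The identity

$$
|\nabla\psi|^2=|\nabla(\psi\cos\zeta)|^2+|\nabla(\psi\sin\zeta)|^2-|\nabla\zeta|^2\psi^2
$$

gives, for large $d$,

$$
\mathcal E_{d,d}\ge\frac{j^2}{(L+1/d)^2}\int\psi^2\cos^2\zeta+\Bigl(d^3-\frac{\pi^2d^2}4\Bigr)\int_{|y|\ge L}\psi^2\ \ge\ \frac{j^2}{(L+1/d)^2}.
$$

Thus $\mathcal E_{d,d}=j^2\{1+O(d^{-1}\log d)\}$, and

$$
\log c_d=\log(\omega_dd^{d/2})+d\log(2j/d)+O(\log d).
$$

Stirling's formula finishes the proof. ∎

The sharp constant therefore exceeds the one in (2) by a factor of about $\exp(2.95\,d^{1/3})$. For comparison, with $Z\sim N_d(0,I_d)$, the Gaussian contour has volume $\omega_d\mathbb E|Z|^d=(8\pi)^{d/2}d^{O(1)}$. This exceeds $c_d$ by a factor $(4/e)^{d/2+o(d)}$.

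## 4 The Gaussian benchmark

### 4.1 The choice of penalty

Define the best universal constant

$$
K_{d,m}=\inf\ \Bigl(\sup_\theta i(\theta)\Bigr)^{m/2}\sup_\theta R_m(\theta,\Pi).
$$

The infimum is over regular models on Euclidean $\mathbb R^d$ with $0<\sup i<\infty$, and over valid procedures. The ground-state model shows that $K_{d,m}\le C_{d,m}$, and Theorem 3.2 gives equality for $m\ge\max(d,2)$. In the following cases, moving coverage between samples does beat the ground state.

**Proposition 4.1.** *If $0<m<d$, or if $m=d=1$, then $K_{d,m}<C_{d,m}$.*

*Proof.* In both constructions the data include an independent fair sign $\varepsilon$.

Suppose first that $m<d$, and use the ground-state model. The function $H(\alpha)=S^{-1}(\alpha)^m$ has derivative $-\lambda$. For small $\rho$,

$$
(\log\ell)'=\frac{m-d}\rho-\frac{2\psi'}\psi<0,
$$

so $H$ is strictly concave on some interval $(\alpha_0,1)$. Choose a nonzero $\eta\in C_c^1(\alpha_0,1)$ with $|\eta'|<1$. The balls about $X$ of radius $S^{-1}(\alpha+\varepsilon\eta(\alpha))$ are nested and have non-coverage probability $\alpha$. Their risk is

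$$
\tfrac12\int_0^1\{H(\alpha+\eta(\alpha))+H(\alpha-\eta(\alpha))\}\,d\alpha<\int_0^1H=U.
$$

Now let $m=d=1$. We use the two-instrument experiment of Cox (1958). Put $f=\psi^2$ and $f_\pm(y)=(1\pm\delta)f((1\pm\delta)y)$. Observe $(\varepsilon,Y)$, where $Y-\theta$ has density $f_\varepsilon$ given $\varepsilon$. The information is $4T(1+\delta^2)$.

Let $F$ be the continuous distribution function of $Q=f_\varepsilon(Y-\theta)$. The contour $F(f_\varepsilon(Y-\vartheta))$, set equal to $1$ at $\vartheta=Y$, is valid. Write $\mu(t)=|\{f>t\}|$, and define $\mu_\pm$ similarly. With $Q'$ an independent copy of $Q$, the expected contour volume is

$$
\mathbb E\frac{F(Q)}Q=\frac12\mathbb E\min\Bigl(\frac1Q,\frac1{Q'}\Bigr)
=\frac12\int_0^\infty\Bigl(\frac{\mu_++\mu_-}2\Bigr)^2dt
=\frac{2U}{1-\delta^2}-\frac18\|\mu_+-\mu_-\|_2^2 .
$$

The last equality uses $\tfrac12\|\mu_\pm\|_2^2=2U/(1\pm\delta)$, which follows by scaling from the case $\delta=0$.

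As $\delta\downarrow0$, we have $(\mu_+-\mu_-)/(2\delta)\to-(t\mu)'$ on $(0,f(0))$. This limit is not square integrable near $f(0)$, since $\int\mu'(t)^2dt=\int_0^\infty4|f'(y)|^{-1}dy$ diverges at $y=0$, where $f'(y)=O(y)$. By Fatou's lemma, $\delta^{-2}\|\mu_+-\mu_-\|_2^2\to\infty$. For small $\delta$ this gain outweighs both $O(\delta^2)$ costs. ∎

The Gaussian location model and its usual contour give the value $G_{d,m}=d^{m/2}\mathbb E|Z|^m$.

**Corollary 4.2.** *For $d\ge1$ and $m>0$, we have $K_{d,m}=G_{d,m}$ if and only if $m=2$ and $d\le2$.*

*Proof.* By (3), $K_{d,m}\le C_{d,m}\le G_{d,m}$. If $\varphi$ is the square root of a Gaussian density, then $\Delta\varphi/\varphi$ is quadratic. Hence $C_{d,m}=G_{d,m}$ exactly when $m=2$. For $m=2$, apply Theorem 3.2 if $d\le2$ and Proposition 4.1 if $d\ge3$. ∎

### 4.2 The weighting of levels

One could average the cuts against some other distribution of levels, or examine one level only. Any such change destroys the Gaussian bound.

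**Proposition 4.3.** *Let $d\le2$, and define $\rho_\alpha$ by $P(|Z|>\rho_\alpha)=\alpha$. Let $\Omega$ be a probability measure on $(0,1)$ with $G_\Omega=\int\rho_\alpha^2\,\Omega(d\alpha)<\infty$. The inequality*

$$
\sup_\theta i(\theta)\cdot\sup_\theta\mathbb E_\theta\int\operatorname{rad}(A_\alpha(X))^2\,\Omega(d\alpha)\ \ge\ d\,G_\Omega
$$

*holds for all the models and procedures in the definition of $K_{d,2}$ if and only if $\Omega$ is uniform.*

*Proof.* Sufficiency is Theorem 3.2. For necessity, take $\eta\in C_c^\infty(0,\infty)$ and consider the location model with noise $(1+t\eta(|Z|))Z$. For small $|t|$, its density is positive, smooth jointly with $t$, and Gaussian outside a fixed annulus. Its information $J_t$ is therefore differentiable in $t$, with $J_0=d$.

The balls about the observation of radius $\rho_\alpha(1+t\eta(\rho_\alpha))$ are the cuts of a valid contour. The asserted inequality is an equality at $t=0$, so the derivative of its left side vanishes there:

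$$
\frac2{G_\Omega}\int\rho_\alpha^2\,\eta(\rho_\alpha)\,\Omega(d\alpha)=-\frac1d\,\frac{dJ_t}{dt}\Big|_{t=0}.
$$

The right side does not depend on $\Omega$, and the uniform measure also satisfies this identity. Since $\eta$ is arbitrary, $\Omega$ is proportional to the uniform measure, and hence equal to it. ∎

### 4.3 Distance-to-truth penalties

For one parameter, the Gaussian benchmark is very nearly a finite-sample bound for three further risks.

**Theorem 4.4.** *Let $d=1$, $\kappa=80\sqrt{11}/169$ and $c=C_{1,1}$. For every regular model, valid procedure and weight,*

$$
\mathbb EV_X\ge\frac{\kappa}{\sqrt{\mathcal I_w}},\qquad
\int D_1\,w\,d\theta\ge\frac{\kappa/2+c}{\sqrt{\mathcal I_w}},\qquad
\int D_2\,w\,d\theta\ge\frac{2+\kappa c}{\mathcal I_w}.
$$

The constants compare with the Gaussian values as follows.

| Risk | Lower bound | Gaussian contour |
|---|---|---|
| Contour volume | $1.569\ldots$ | $2\sqrt{2/\pi}=1.595\ldots$ |
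| Absolute error | $1.576\ldots$ | $2\sqrt{2/\pi}=1.595\ldots$ |
| Squared error | $3.242\ldots$ | $2+4/\pi=3.273\ldots$ |

*Proof.* Use arc length as the coordinate. Let $F_x$ be the distribution function of $f_x$, and put

$$
J=J(f_X),\qquad P=\pi_X(\theta),\qquad B=2\min\{F_X(\theta),1-F_X(\theta)\}.
$$

Then $B$ is uniform, and $P$ is stochastically at least uniform. The expectation of a product of nonnegative variables is smallest when they are oppositely ordered, so

$$
\mathbb E[P^{1/2}B^{-1/5}]\ge\int_0^1\alpha^{3/10}d\alpha=\frac{10}{13}.
$$

Define $b$ on $[0,1]$ by $b(1/2)=0$ and $b'(v)=\{2\min(v,1-v)\}^{-2/5}$. Direct integration gives $\|b\|_2^2=25/176$. Integration by parts and Cauchy–Schwarz give

$$
\mathbb E[B^{-2/5}f_X(\theta)\mid X]=\int b'(F_X)f_X^2=-\int b(F_X)f_X'\le\|b\|_2\sqrt J .
$$

For $s\in\{0,\tfrac12\}$, a second application of Cauchy–Schwarz yields

$$
\frac{100}{169}\le\mathbb E\Bigl[\frac{P\,J^{-s}}{f_X(\theta)}\Bigr]\,\mathbb E\bigl[B^{-2/5}f_X(\theta)J^s\bigr]\le\|b\|_2\,\mathbb E[V_XJ^{-s}]\;\mathbb EJ^{s+1/2}.
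$$

Lemma 2.1 and Jensen's inequality now give

$$
\mathbb EV_X\ge\kappa\,\mathcal I_w^{-1/2},\qquad \mathbb E[V_XJ^{-1/2}]\ge\kappa\,\mathcal I_w^{-1}.\tag{7}
$$

For the distance risks we may assume that almost all cuts are bounded, since otherwise the risks are infinite. The cuts are nonempty for $\alpha<1$. If $z_\alpha$ is the midpoint of the convex hull of $A_\alpha(X)$, then

$$
\sup_{\vartheta\in A_\alpha(X)}|\vartheta-\theta|\ge\operatorname{rad}(A_\alpha(X))+|z_\alpha-\theta|.
$$

Apply (3) to $f_X$ with $m=1$ and $m=2$. Given $X$, the expected absolute and squared Choquet losses are at least

$$
\tfrac12V_X+cJ^{-1/2}
\qquad\text{and}\qquad
\int_0^1\operatorname{rad}(A_\alpha(X))^2d\alpha+cV_XJ^{-1/2}+J^{-1},
$$

respectively. Take expectations, using (7), Jensen's inequality, and Theorem 3.2 with $C_{1,2}=1$. ∎

## 5 Bounds invariant under reparametrisation

Raner (2026a) proposes Jeffreys volume and Fisher–Rao geometry as a basis for coordinate-free comparisons. Suppose that the Fisher information of one observation is smooth and positive definite, and take it as the metric. For $n$ independent and identically distributed observations, $i\equiv nd$.

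**Corollary 5.1.** *Consider a regular one-parameter model of total Fisher–Rao length $L\le\infty$, and put $n_*=n+4\pi^2/L^2$. Every valid procedure satisfies*

$$
\sup_\theta\mathbb E_\theta\int_0^1|A_\alpha(X)|^2d\alpha\ge\frac4{n_*},\qquad
\sup_\theta D_2(\theta,\Pi)\ge\frac{3.242}{n_*}.
$$

*In a regular two-parameter model whose Fisher–Rao metric satisfies (1), every valid procedure satisfies*

$$
\sup_\theta\mathbb E_\theta V_X\ge\frac{2\pi}{n+2\tau(\Theta)} .
$$

*Proof.* An interval of length $L$ has $\tau=\pi^2/L^2$. Apply Theorems 3.2 and 4.4, with $C_{1,2}=1$ and $C_{2,2}=4$. ∎

**Example 5.2 (Binomial proportion).** Here $L=\pi$. For every $n$, the worst-case integrated squared Jeffreys length of a valid contour is at least $4/(n+4)$, even if randomization is allowed.

**Example 5.3 (Exponential rate).** Fisher–Rao length is length on the logarithmic scale, and the bound is $4/n$. The radial contour of Raner (2026a) has risk

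$$
4\,\mathbb E\log^2(Y/n)=\frac4n+\frac3{n^2}+O(n^{-3}),\qquad Y\sim\Gamma(n,1).
$$

Under this penalty it is therefore minimax among all valid contours up to a factor $1+3/(4n)+O(n^{-2})$.

**Example 5.4 (Normal mean and variance).** The Fisher–Rao metric is that of a hyperbolic plane of curvature $-1/2$. Thus (1) holds and $\tau=1/8$. Every valid joint contour has worst-case expected Jeffreys volume at least $2\pi/(n+1/4)$.

## 6 Conclusion

Fisher information places a sharp finite-sample limit on concentration Choquet risk. For $d\ge2$, the ground-state constant is the answer exactly when the power of volume being penalized is convex. The limit is Gaussian only for squared length and for area, and there it depends on averaging the levels uniformly, as the Choquet integral does.

Some constants remain undetermined. We have not found $K_{d,m}$ for $m<d$, or for $d=1$ and $1\le m<2$. For scalar contour volume, the results above give $1.5699<2K_{1,1}<1.5833$. The distance-to-truth constants in Theorem 4.4 are not claimed to be sharp. Finally, sharpness in Theorem 3.2 is over all regular models, so for $m>2$ a larger constant may hold for independent samples of a prescribed size.

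## References

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

Baumgartner, B., Grosse, H. and Martin, A. (1984). The Laplacian of the potential and the order of energy levels. *Physics Letters B* 146.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9.

Chen, W.-N. and Özgür, A. (2024). $L_q$ lower bounds on distributed estimation via Fisher information. arXiv:2402.01895.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis* 161.

Cox, D. R. (1958). Some problems connected with statistical inference. *Annals of Mathematical Statistics* 29.

Efroimovich, S. Y. (1979). Information contained in a sequence of observations. *Problems of Information Transmission* 15.

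Ernst, P. A. (2017). Minimizing Fisher information with absolute moment constraints. *Statistics & Probability Letters* 129.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hebey, E. (1999). *Nonlinear Analysis on Manifolds: Sobolev Spaces and Inequalities*. Courant Lecture Notes 5.

Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. *Journal of the American Statistical Association* 108.

Martin, R. and Williams, J. P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. *International Journal of Approximate Reasoning* 180.

Massey, J. L. (1994). Guessing and entropy. *Proceedings of the IEEE International Symposium on Information Theory*.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

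Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

Raner, M. (2026b). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

Reed, M. and Simon, B. (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press.

Weil, A. (1926). Sur les surfaces à courbure négative. *Comptes Rendus de l'Académie des Sciences* 182.

## A Appendix

Throughout, $m\ge\max(d,2)$. Put $u=-\psi'/\psi>0$. The eigenvalue equation gives

$$
u'=u^2-\frac{d-1}\rho u+\mathcal E_{d,m}-\rho^m,\qquad \frac{\nu'}\nu=\frac{d-1}\rho-2u .
$$

Differentiating the first identity, we obtain

$$
(\nu u')'=\nu\Bigl[\frac{(d-1)u}{\rho^2}-m\rho^{m-1}\Bigr].\tag{8}
$$

At the origin, $u=O(\rho)$ and $u'=O(1)$. At infinity, $\nu$, $\nu u$, $\nu u'$ and $S$ decay exponentially, because $\psi$ and $\psi'$ do.

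The first lemma uses a Riccati comparison of the kind familiar from the ordering of energy levels (Baumgartner, Grosse and Martin, 1984).

**Lemma A.1 (Shape of the ground state).**

*(a) The function $u/\rho$ is nondecreasing, and $u/\rho^{m/2}$ is nonincreasing.*

*(b) The function $\ell$ increases strictly to infinity, and $k$ is nondecreasing.*

*(c) We have $0<k\le u'$.*

*Proof.* (a) For $\beta\ge1$, put $q=u\rho^{-\beta}$ and

$$
M=\nu\rho^{2\beta}q'=\nu\rho^\beta(u'-\beta u/\rho).
$$

Then $M$ tends to zero at both $0$ and $\infty$. With $c_\beta=(\beta-1)(\beta+d-1)\ge0$, equation (8) gives

$$
M'=\nu\rho^\beta\Bigl[\frac{2\beta u^2}\rho-\frac{c_\beta u}{\rho^2}-m\rho^{m-1}\Bigr].
$$

For $\beta=1$ this becomes

$$
M'=\nu\rho^2\,[\,2q^2-m\rho^{m-2}\,].
$$

Suppose that $M<0$ on a maximal interval $(\rho_1,\rho_2)$. There $q$ decreases, and so does the bracket. Since $M(\rho_1+)=0$, the bracket is negative at points arbitrarily close to $\rho_1$, and hence throughout the interval. This contradicts $M(\rho_2-)=0$. Therefore $M\ge0$.

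For $\beta=m/2$ we have instead

$$
M'=\nu\rho^{\beta+m-1}q\,[\,m(q-1/q)-c_\beta\rho^{-\beta-1}\,].
$$

On a maximal interval where $M>0$, both $q$ and the bracket increase. The same argument with signs reversed gives a contradiction, so $M\le0$.

(b) The density $\gamma$ of $|W|^m$ satisfies $\gamma(\rho^m)=1/\ell(\rho)$, and

$$
-(\log\gamma)'(\rho^m)=\frac{(m-d)\rho^{-m}+2u\rho^{1-m}}m .
$$

This is positive. It is nonincreasing by (a), since $m\ge d$ and $m-1\ge m/2$. So $\gamma$ is log-convex and decreases strictly to zero. The assertion about $\ell$ follows. Log-convexity also shows that

$$
k(\rho)=\int_0^\infty\frac{\gamma(\rho^m+t)}{\gamma(\rho^m)}\,dt
$$

is nondecreasing.

(c) Equation (8) is equivalent to

$$
(\psi^2u')'=-\psi^2\bigl[(d-1)(u/\rho)'+m\rho^{m-1}\bigr].
$$

Integrating and using (a) and $m\ge d$, we get

$$
\psi(\rho)^2u'(\rho)\ge\int_\rho^\infty mt^{m-1}\psi^2dt\ge m\rho^{m-d}\int_\rho^\infty t^{d-1}\psi^2dt=\psi(\rho)^2k(\rho).\qquad∎
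$$

The next result begins as in the transport proof of the logarithmic Sobolev inequality (Cordero-Erausquin, 2002). For $d=m=2$, we have $k\equiv1$ and it reduces to that inequality for radial densities. Otherwise the weight $k$ depends on the rank of a point in the density ordering, and part (c) above controls the resulting error term.

**Proposition A.2 (A weighted logarithmic Sobolev inequality).** *Let $f$ be a bounded, compactly supported, radially nonincreasing density on $\mathbb R^d$ with $\sqrt f\in H^1$. Define $r(\rho)$ by $f(\{|y|>r(\rho)\})=S(\rho)$, and put $h=r^{m-1}r'/\rho^{m-1}$. Then*

$$
\tfrac14J(f)+\int_0^\infty k\log h\;\nu\,d\rho\ \ge\ T .
$$

*Proof.* Let $r_0$ be the radius of the support. The radial profile of $f$ is locally absolutely continuous on $(0,\infty)$ and positive on $(0,r_0)$. Hence $r:(0,\infty)\to(0,r_0)$ is a $C^1$ diffeomorphism, and

$$
d\omega_d\,r^{d-1}f(r)\,r'=\nu .
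$$

Since $\int kh\nu=\int S\,(r^m)'\le r_0^m$, the positive part of $k\nu\log h$ is integrable. The integral in the statement is therefore well defined.

Define $\xi$ by $\xi(r(\rho))=u(\rho)$. Integrate the inequality

$$
\bigl((\sqrt f)'\bigr)^2\ge-\xi f'-\xi^2f
$$

against $d\omega_d\,t^{d-1}dt$ over $[r(\epsilon),r(N)]$, and integrate the term containing $f'$ by parts. The contribution of the lower endpoint is nonnegative. At the upper endpoint, Cauchy–Schwarz gives

$$
d\omega_d\,r(N)^{d-1}f(r(N))\le\int_{|y|>r(N)}|\nabla f|\le\sqrt{J(f)S(N)} .
$$

By Lemma A.1(a), $u(N)=O(N^{m/2})$, so that contribution tends to zero as $N\to\infty$. Changing variables and using $\int u^2\nu=T$, we obtain

$$
\tfrac14J(f)\ \ge\ \int_0^\infty\Bigl[\frac{u'}{r'}+\frac{(d-1)u}r\Bigr]\nu\,d\rho-T .
$$

Both terms in brackets are nonnegative, so each is integrable against $\nu$. Integrating $(u\nu)'$ gives $\int[u'+(d-1)u/\rho]\nu=2T$. Therefore

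$$
\tfrac14J(f)-T\ge\int_0^\infty\Psi\,d\rho,\qquad
\Psi=\Bigl[u'\Bigl(\frac1{r'}-1\Bigr)+\frac{(d-1)u}\rho\Bigl(\frac\rho r-1\Bigr)\Bigr]\nu .\tag{9}
$$

Put $a=\log(r/\rho)$ and $Y=(u'-k)\nu$. Lemma A.1(c) gives $Y\ge0$. From (8) and $k\nu=m\rho^{m-1}S$,

$$
-\rho Y'=\Bigl[(m-1)k-\frac{(d-1)u}\rho\Bigr]\nu .
$$

Now use $1/t-1\ge-\log t$ in both terms of $\Psi$, together with $\log h=(m-1)a+\log r'$. This gives

$$
\Psi+k\nu\log h\ \ge\ -Y\log r'-\rho Y'a .
$$

Since $r'=e^a(1+\rho a')$, we have $\log r'\le a+\rho a'=(\rho a)'$. As $Y\ge0$, it follows that

$$
\Psi+k\nu\log h\ \ge\ -(\rho Ya)' ,
$$

and hence

$$
\int_\epsilon^N(\Psi+k\nu\log h)\,d\rho\ \ge\ \epsilon Y(\epsilon)a(\epsilon)-NY(N)a(N).
$$

For $N>r_0$ we have $a(N)<0$, so the second term contributes a nonnegative amount. Near zero, $Y$ is bounded, and $a$ is bounded below because $\|f\|_\infty r(\rho)^d\ge\psi(\rho)^2\rho^d$. Letting $\epsilon\to0$ and $N\to\infty$ gives $\int_0^\infty(\Psi+k\nu\log h)\ge0$. Together with (9), this proves the proposition. ∎
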